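# Couplings of Streaming Programs Can Require Exponential Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Barthe, Grégoire, Hsu and Strub showed that a coupling proof in a relational program logic yields a *product program*, which simulates two correlated runs. Every true bound on total variation distance is witnessed by some coupling, so the classical barriers to the coupling method concern causal couplings only. We prove an unconditional barrier for arbitrary couplings by measuring the memory of the product program. Our setting is programs with write-only output of a fixed length.

First, we give a program with $\log_2 n+3$ bits of state, besides its loop counters, whose outputs from two initial states are at distance at most $\varepsilon$. Every product program with $o(n)$ bits of state makes these outputs differ with probability $1-o(1)$. The product may be non-causal, asynchronous and computationally unbounded, and the bound extends to hybrid arguments with $2^{o(n)}$ steps. A variant withstands products that write their outputs in any order. The proofs use Beckner's inequality to build a test that small products cannot fool.

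Second, we show that this blow-up is nearly optimal. Any two $N$-state programs emitting $L$ bits have a product with $O(N\log(L/\varepsilon))$ bits of state that is within $\varepsilon$ of a maximal coupling. We also determine the trade-off between memory and accuracy for our basic example, up to constant factors. Finally, for equivalent programs with real transition probabilities and at most $N$ output letters, coupling the entire runs with equal outputs takes $\Theta(N)$ bits in the worst case.

## 1. Introduction

To show that two probabilistic processes behave alike, one can run them on correlated randomness and argue that they usually give the same result. In principle this *coupling method* loses nothing: some coupling makes the results differ with probability exactly their total variation distance.

The logic ×pRHL of Barthe, Grégoire, Hsu and Strub [2] gives the method computational content. A derivation produces a program that samples the coupling, and the desired bound follows from analyzing that one program. Its authors note two obstacles to completeness. One is the theorem of Kumar and Ramesh [14] that *causal* couplings, which cannot anticipate future samples, fail on some rapidly mixing chains. The other is the hoisting of random assignments out of loops. Both concern the order of sampling, and stronger logics relax that order, for instance by presampling [11].

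This leaves a more basic question. Suppose we allow every sound rule for building products. *If two small programs are close, does a small product program show it?*

The answer is no. We consider programs that emit their output and keep a small state between emissions. We count all the state that a product carries, including ghost variables, presampled values, and any part of the past output that it consults. Assertions about the product are unrestricted.

The hard example is simple. It emits pairs of random rows of $n$ bits. In each pair, the two rows are forced to agree at one hidden position, or forced to disagree there, according to an initial flag. A short second-moment calculation shows that $o(n)$ pairs reveal almost nothing about the flag. To establish this by a coupling, however, a product needs about one bit of memory for each pair emitted.

**Summary of contributions.** The *width* of a program is its number of states at a fixed output position. The *size* of a proof is the total width of the products in it.

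- We give two programs of width $8n$ at distance at most $\varepsilon$, for which every coupling proof of a bound below $1-\varepsilon$ has size $2^{\Omega_\varepsilon(n)}$. With output length $O(n^3)$, the distance can be $2^{-n}$ while proofs of a bound below $1-2/n$ need size $2^{\Omega(n/\log n)}$ (§4).
- We construct nearly maximal couplings of width $(L/\varepsilon)^{O(N)}$ for all binary programs of width $N$ and length $L\ge2$. For our example with $T$ pairs of rows, the best bound provable in size $2^s$ is $\Theta(\min(1,\sqrt{T/s}))$ whenever $C_0\log L\le s\le n$ (§5).
- We extend the $2^{\Omega_\varepsilon(n)}$ bound, over an alphabet depending on $\varepsilon$, to products that fill write-once arrays in an adaptive order (§6).
- We show that equivalent programs always have an exact product reproducing their internal states, of width $2^{O(N)}$ times the alphabet size. This is tight if very small transition probabilities are allowed (§7).

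These are bounds on state space. They do not bound the textual length of a derivation, or apply to products that reread their output free of charge.

## 2. Preliminaries

All distributions are over finite sets. A *coupling* of $\mu$ and $\mu'$ is a distribution on pairs whose marginals are exactly $\mu$ and $\mu'$. The total variation distance
$$\mathrm{TV}(\mu,\mu')=\tfrac12\sum_w|\mu(w)-\mu'(w)|=1-\sum_w\min(\mu(w),\mu'(w))$$
is the least probability, over all couplings, that the two components differ.

On a cube $\{\pm1\}^n$, densities, norms $\|\cdot\|_p$ and unmarked expectations refer to the uniform distribution. For $0<\tau\le1$, define
$$K_\tau(x,y)=\prod_{j=1}^n(1+\mathrm i\tau x_jy_j),\qquad \mathrm i=\sqrt{-1}.$$

**Theorem 1** (Beckner [3]). *Let $p=1+\tau^2$. For all $u,v:\{\pm1\}^n\to\mathbb C$,*
$$\bigl|\mathbb E_{x,y}[u(x)v(y)K_\tau(x,y)]\bigr|\le\|u\|_p\|v\|_p .$$

Beckner's two-point inequality says that $a+bx\mapsto a+\mathrm i\sqrt{p-1}\,bx$ is a contraction from $L^p$ to $L^{p/(p-1)}$ for $1<p\le2$. The same holds for its tensor powers, whose kernels are the $K_\tau$. Hölder's inequality gives the form above.

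## 3. Product Programs with Bounded Memory

### 3.1 Language

Fix a finite alphabet $A$ and an output length $L$.

**Definition 2.** A *streaming program* of width $N$ has state sets $Q_0,\dots,Q_L$ of size at most $N$, with $|Q_0|=1$. At step $t$, from state $q\in Q_{t-1}$, it emits $a\in A$ and moves to $q'\in Q_t$ with probability $M_{t,a}(q,q')$. Its *output* is the sequence of letters, and its *run* is the sequence of letters and states.

**Definition 3.** A *product program* of width $W$ has configurations $(\ell_1,\ell_2,q)$, where $0\le\ell_1,\ell_2\le L$ and $q$ takes at most $W$ values. It starts in a fixed configuration with $\ell_1=\ell_2=0$. Each step chooses a side $k$ with $\ell_k<L$, a letter and a new state, from a distribution depending only on the configuration. The letter is appended to output $k$, and $\ell_k$ is incremented. The program stops when $\ell_1=\ell_2=L$.

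It is a product *for* $(\nu,\nu')$ if its outputs have laws $\nu$ and $\nu'$. Its *error* is the probability that they differ.

Transition probabilities are arbitrary real numbers. Thus computation between emissions is free, and so are the two output positions. Either side may run ahead of the other. No causality is required: the state, and the past of either output, may be correlated with the future of both.

### 3.2 Coupling Proofs

Proofs often combine several couplings by the triangle inequality.

**Definition 4.** A *coupling proof* for $(\mu,\mu')$ is a sequence $\mu=\nu_0,\dots,\nu_m=\mu'$ of distributions on $A^L$, with a product program for each $(\nu_{j-1},\nu_j)$. Its *size* is the sum of the widths, and its *bound* is the sum of the errors. We write $\mathrm{cpl}_s(\mu,\mu')$ for the infimum of the bounds of proofs of size at most $2^s$.

Clearly $\mathrm{TV}\le\mathrm{cpl}_s$. To connect this with ×pRHL, fix an initial memory and a valid judgment about two terminating programs, each producing a list of $L$ letters. Suppose the extracted product touches these lists only by appending letters. Observing it after each append gives a product program in our sense, whose state is the program point and the remaining live variables. This uses only validity of the judgment, so it also applies to every sound extension of the logic.

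### 3.3 Cancelling the Common Part

An asynchronous product may have no way to compare its outputs, since their lag can exceed its memory. The next lemma shows that it can nevertheless certify nearly all of their agreement.

**Lemma 5.** *Let $P$ be a product for $(\nu,\nu')$ with error $\eta$, and let $S>1$. We can add a deterministically updated variable, taking at most $S+1$ values in each configuration, whose final value determines an event $F$ such that:*

1. *outside $F$, the outputs are equal;*
2. *$\theta=\Pr[F]$ is at most $\eta/(1-1/S)$.*

*Hence $\nu-\nu'=\theta(\rho-\rho')$, where $\rho,\rho'$ are the laws of the two outputs given $F$. The right side is read as zero if $\theta=0$.*

*Proof.* A configuration determines the *pending* positions, those written on exactly one side. Call an assignment of letters to these positions *plausible* if $P$, continued from the configuration, writes exactly those letters at those positions on the opposite side with probability at least $1/S$. There are at most $S$ plausible assignments. If nothing is pending, the empty assignment is plausible.

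The new variable stores the letters actually written at the pending positions. It becomes $\bot$ permanently when this assignment is implausible, or when a position receives two different letters. Its next value is determined by its current value and the transition taken.

Let $F$ be the event that the final value is $\bot$. The first claim is immediate. At the moment the variable becomes $\bot$, the Markov property shows that the outputs will be equal with conditional probability less than $1/S$. So $\eta\ge(1-1/S)\theta$. The contributions to $\nu$ and $\nu'$ from outside $F$ cancel. ∎

We call a configuration together with this variable an *extended configuration*. Extended configurations form a Markov chain.

## 4. The Lower Bound

### 4.1 The Echo Program

Fix positive integers $n,T,r$ with $T\le n$. The following program takes a flag $b\in\{\pm1\}$.

```
echo(b):
  for a = 1 to r do
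    if a < r then σ ←$ {-1,1} else σ ← b;
    b ← b·σ;
    for t = 1 to T do
      j ←$ {1,…,n};  z ←$ {-1,1};
      for k = 1 to n do  x ←$ {-1,1};  emit (if k = j then z else x);
      for k = 1 to n do  y ←$ {-1,1};  emit (if k = j then σ·z else y)
```

The output has length $L=2nTr$. The output position determines the loop counters, and the other live variables are $b,\sigma,j,z$. So the width is at most $8n$. The basic example is $r=1$. The outer loop is the XOR construction of Sahai and Vadhan [16].

Each innermost loop emits a *row*, and each iteration of the loop on $t$ emits a *block* $(x,y)$ of two rows. Given $\sigma$, a block has density
$$\beta_\sigma(x,y)=1+\frac\sigma n\sum_{j=1}^n x_jy_j .$$
Let $\mu_\pm$ be the output law of $\mathsf{echo}(\pm1)$. The $r$ signs are uniform subject to their product being the initial flag. So, as densities,
$$\mu_+-\mu_-=2^{1-r}\bigl(\beta_+^{\otimes T}-\beta_-^{\otimes T}\bigr)^{\otimes r}.\tag{1}$$

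**Proposition 6.** $\mathrm{TV}(\mu_+,\mu_-)\le(2T/n)^{r/2}$.

*Proof.* We have $\mathbb E[\beta_\sigma\beta_{\sigma'}]=1+\sigma\sigma'/n$. By Cauchy–Schwarz and (1),
$$\mathrm{TV}(\mu_+,\mu_-)^2\le\tfrac14\|\mu_+-\mu_-\|_2^2=\left(\frac{(1+1/n)^T-(1-1/n)^T}{2}\right)^{r}\le\sinh(T/n)^r .$$
Finally, $\sinh u\le2u$ on $[0,1]$. ∎

This argument is easy to automate. For any two programs of width $N$, the inner product of their output laws is a product of the matrices $\sum_aM_{t,a}\otimes M'_{t,a}$, which have dimension at most $N^2$. Coupling proofs behave very differently.

**Theorem 7** (Main theorem). *For every integer $s\ge\log_2(2L)$,*
$$\mathrm{cpl}_s(\mu_+,\mu_-)\ \ge\ (1-2^{-s})\bigl(1-e^{-T/(1400s)}\bigr)^r .$$
*If $r=1$, then also $\mathrm{cpl}_s(\mu_+,\mu_-)\ge\frac1{110}\min(1,\sqrt{T/s})$.*

When the distance is small, no function bounded by $1$ separates $\mu_+$ from $\mu_-$. We use a function that may take very large values, but whose *expectation* is bounded by $1$ under each distribution that Lemma 5 extracts from the proof.

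### 4.2 A Test for One Block

**Lemma 8.** *Let $S=2^s\ge4$. Let $\mathcal D$ be a set of at most $S^9$ densities on $\{\pm1\}^n$, closed under $f(x)\mapsto f(-x)$. There are a real function $h(x,y)$ and a number $\kappa\in[1/(26\sqrt s),1]$ such that*
$$\bigl|\mathbb E[f(x)g(y)h(x,y)]\bigr|\le1\quad(f,g\in\mathcal D),\qquad \mathbb E[\beta_\sigma h]=\sigma\kappa\quad(\sigma=\pm1).$$

*Proof.* Let $G$ be the set of $x$ with $f(x)\le S^{16}$ for all $f\in\mathcal D$. Then $G=-G$, and by Markov's inequality the complement of $G$ has uniform measure at most $S^{-7}$. Put
$$\tau^2=\frac1{32\ln S},\qquad p=1+\tau^2,\qquad h(x,y)=e^{-1}\,\mathbf 1_G(x)\mathbf 1_G(y)\operatorname{Im}K_\tau(x,y).$$
For $f\in\mathcal D$ we have $\mathbb E[f^p\mathbf 1_G]\le S^{16\tau^2}=\sqrt e$, so $\|f\mathbf 1_G\|_p\le\sqrt e$. Theorem 1 gives the first claim.

For the second, $\mathbb E[K_\tau]=1$ and $\mathbb E[x_jy_jK_\tau]=\mathrm i\tau$, so $\mathbb E[\beta_+K_\tau]=1+\mathrm i\tau$. It remains to account for the restriction to $G$. Let $u(x)$ and $v(y)$ be bounded by $1$, and write
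$$uv-(u\mathbf 1_G)(v\mathbf 1_G)=(u\mathbf 1_{G^c})\,v+(u\mathbf 1_G)(v\mathbf 1_{G^c}).$$
By Theorem 1, the restriction changes $\mathbb E[uvK_\tau]$ by at most $2\|\mathbf 1_{G^c}\|_p\le2S^{-7/2}$. The density $\beta_+$ is a combination of such products with coefficients of total weight $2$. Hence $\kappa=\mathbb E[\beta_+h]$ satisfies
$$|e\kappa-\tau|\le4S^{-7/2}\le\tau/2,$$
where the last step uses $2048\ln S\le S^7$ for $S\ge4$. Thus $1\ge\kappa\ge\tau/(2e)\ge1/(26\sqrt s)$. The substitution $y\mapsto-y$ exchanges $\beta_+$ with $\beta_-$ and negates $h$. ∎

The imaginary parameter is what makes the bound sharp. With a real parameter, hypercontractivity requires $p=1+\tau$, which would give $\kappa$ of order $1/s$.

### 4.3 Proof of the Main Theorem

Let $S=2^s\ge2L$, and take a coupling proof of size at most $S$ with bound $\eta$. Apply Lemma 5 to each product and add:
$$\mu_+-\mu_-=\sum_j\theta_j(\rho_j-\rho'_j),\qquad\sum_j\theta_j\le\frac{\eta}{1-1/S}.\tag{2}$$

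*Collecting the row distributions.* Fix one product, of width $W$, and one of its sides. That side emits $R=2Tr$ rows. Let $\Gamma_0$ and $\Gamma_R$ be the initial and final extended configurations. For $0<k<R$, let $\Gamma_k$ be the extended configuration just after that side completes row $k$.

By the strong Markov property, the rows on that side are independent given $\Gamma_0,\dots,\Gamma_R$, and the law of row $k$ depends only on $(k,\Gamma_{k-1},\Gamma_k)$. Each $\Gamma_k$ takes at most $(L+1)(S+1)W$ values.

Let $\mathcal D$ contain the densities of all these row laws, over both sides of all products, together with their reflections. Since the widths sum to at most $S$,
$$|\mathcal D|\le4R(L+1)^2(S+1)^2S^2\le8S^7\le S^9 .$$
The event $F$ is determined by $\Gamma_R$. Therefore every $\rho_j$ and $\rho_j'$ is a mixture of distributions with independent rows, each row having a density in $\mathcal D$. Take $h$ and $\kappa$ from Lemma 8.

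*Combining the blocks.* Let $\pi_a$ be the law on $\{\pm1\}$ with mean $a$, and put $\Delta=\mathrm{TV}(\pi_\kappa^{\otimes T},\pi_{-\kappa}^{\otimes T})$. Choose an optimal $\pm1$-valued test between these two laws, and let $\Phi:\mathbb R^T\to\mathbb R$ be its multilinear extension. Then
$$|\Phi|\le1\text{ on }[-1,1]^T,\qquad\Phi(\kappa,\dots,\kappa)-\Phi(-\kappa,\dots,-\kappa)=2\Delta .$$
For an output with blocks $B_{a,t}$, define
$$\Lambda=\prod_{a=1}^r\Phi\bigl(h(B_{a,1}),\dots,h(B_{a,T})\bigr).$$
This is affine in each $h(B_{a,t})$. When the blocks are independent, we can therefore compute its expectation by replacing each $h(B_{a,t})$ with its mean.

If the rows are independent with densities in $\mathcal D$, these means lie in $[-1,1]$. So $\Lambda$ has expectation in $[-1,1]$ under every $\rho_j$ and $\rho'_j$. On the other hand, (1) gives
$$\mathbb E_{\mu_+}\Lambda-\mathbb E_{\mu_-}\Lambda=2^{1-r}(2\Delta)^r=2\Delta^r .$$
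Comparing with (2), we obtain $\eta\ge(1-1/S)\Delta^r$.

*Estimating $\Delta$.* The inequality $\min(a,b)\le\sqrt{ab}$ gives
$$\Delta\ge1-(1-\kappa^2)^{T/2}\ge1-e^{-\kappa^2T/2}\ge1-e^{-T/(1400s)}.$$
This proves the first claim.

For the second, we show $\Delta\ge\min(1,\kappa\sqrt T)/\pi$. If $\kappa^2T>1$, then $\Delta\ge1-e^{-1/2}>1/\pi$. Otherwise let $u=1/\sqrt T$, and use the test $\sin(u\sum_to_t)$ on $o\in\{\pm1\}^T$. Its means under the two laws are $\pm\operatorname{Im}(\cos u+\mathrm i\kappa\sin u)^T$. This complex power has modulus at least $(1-1/(2T))^T\ge1/2$. Its argument $T\arctan(\kappa\tan u)$ lies between $\kappa\sqrt T$ and $\kappa\sqrt T\tan1<\pi/2$. So its imaginary part is at least $\kappa\sqrt T/\pi$, as required. The claim follows from $1-1/S\ge3/4$ and $\kappa\ge1/(26\sqrt s)$. ∎

### 4.4 Consequences

**Corollary 9.** *Let $T=\lfloor n/8\rfloor$, with $n$ sufficiently large.*

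1. *Fix $\varepsilon\in(0,1)$ and let $r=\lceil\log_2(1/\varepsilon)\rceil$. The distance is at most $\varepsilon$, and every coupling proof with bound below $1-\varepsilon$ has size $2^{\Omega_\varepsilon(n)}$.*
2. *Let $r=n$. The distance is at most $2^{-n}$, and every coupling proof with bound below $1-2/n$ has size $2^{\Omega(n/\log n)}$.*

*Proof.* Proposition 6 bounds the distance by $2^{-r}$. Theorem 7 gives $\mathrm{cpl}_s\ge1-2^{-s}-re^{-T/(1400s)}$. Take $s=\lfloor T/(1400\ln(2r/\varepsilon))\rfloor$ in the first case and $s=\lfloor T/(2800\ln n)\rfloor$ in the second. ∎

The undiscounted *bisimilarity distance* is a standard upper bound on the total variation distance between traces of a labelled Markov chain. It equals the least probability of ever seeing different labels, over Markovian couplings on pairs of states [6]. For a chain with $k$ states, such a coupling is a product of width $k^2$. Corollary 9 thus shows that re-implementation cannot repair this upper bound. For the programs in part 1, *every* chain with $2^{o(n)}$ states generating the same two output laws has bisimilarity distance $1-o(1)$.

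## 5. Matching Upper Bounds

### 5.1 Constructing Products

Our constructions couple whole runs. A product *tracks* streaming programs $c_1,c_2$ if it annotates each letter on side $k$ with a state of $c_k$, so that the annotated output is distributed as the run of $c_k$. Its error still compares only the letters.

We use a standard normalization. Take a layered graph with one source and nonnegative weights on edges and final nodes. To sample a path in proportion to its weight, follow each edge $x\to y$ with probability equal to its weight times $Z(y)/Z(x)$, where $Z(x)$ is the total weight of the continuations from $x$. This uses no additional states.

Let $c_1,c_2$ have width $N$ and output laws $\mu_1,\mu_2$. Take the disjoint union of their state sets, so that each $M_{t,a}$ is block diagonal. For a nonnegative row vector $v$, write $v^1,v^2$ for its two parts and $|v|$ for the sum of its entries. Put $m(v)=\min(|v^1|,|v^2|)$.

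**Lemma 10.** *Let $V_t$ be a set of at most $J$ nonnegative vectors on layer $t$, with $V_0=\{(1,1)\}$. Suppose there are coefficients $C_{t,a}(v,v')\ge0$ such that*
$$\sum_{v'\in V_t}C_{t,a}(v,v')\,v'\le vM_{t,a}\qquad(v\in V_{t-1})\tag{3}$$
*coordinatewise. Let*
$$\omega=\sum m(v_L)\prod_{t=1}^LC_{t,a_t}(v_{t-1},v_t),$$
*summed over all sequences of letters $a_t$ and vectors $v_t\in V_t$. Then there is a tracking product of width at most $5|A|N^2J$ and error at most $1-\omega$.*

*Proof.* Give $c_k$ a ghost variable $v$, initially $(1,1)$. When $c_k$ emits $a$ and moves to $q'$, update $v$ to $v'$ with probability
$$C_{t,a}(v,v')\,v'(q')\big/(vM_{t,a})(q').$$
With the remaining probability, set it permanently to $\bot$. While $v\ne\bot$, the current state has positive weight under $v$, so the denominator is positive. By (3), the probabilities sum to at most one. At the end, *accept* with probability $m(v)/|v^k|$ if $v\ne\bot$, and otherwise reject. None of this changes the law of the run.

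By telescoping, a run with letters $a_t$, vectors $v_t$ and states $q_t$ occurs and is accepted with probability
$$\left[m(v_L)\prod_tC_{t,a_t}(v_{t-1},v_t)\right]\cdot\left[\frac{v_L(q_L)}{|v_L^k|}\prod_t\frac{v_{t-1}(q_{t-1})M_{t,a_t}(q_{t-1},q_t)}{(v_{t-1}M_{t,a_t})(q_t)}\right],$$
where $0/0=0$. The first bracket does not depend on $k$. When it is positive, (3) shows that the second bracket is a probability distribution on state sequences of $c_k$, sampled backwards from $q_L$.

Multiply the first bracket by the second brackets for both $k=1$ and $k=2$. This weights the paths of a layered graph with nodes $(v,q^1,q^2)$. The total weight is $\omega$, and the $k$th marginal is the accepted part of $c_k$.

With probability $\omega$, the product samples such a path and emits each letter on both sides. Call this the *common branch*. Otherwise it runs $c_1$ conditioned on rejection, followed by $c_2$ conditioned on rejection. Both marginals are correct. By normalization, and allowing for one pending letter, the width is at most $|A|JN^2+2(J+1)N$. ∎

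**Theorem 11.** *For $0<\varepsilon\le1$, any two streaming programs of width $N$ and length $L$ have a tracking product with error at most $\mathrm{TV}(\mu_1,\mu_2)+\varepsilon$ and width at most $5|A|N^2(11L/\varepsilon)^{2N}$.*

*Proof.* Let $H=\lceil2L/\varepsilon\rceil$. For $t\ge1$, let $V_t$ contain the nonnegative vectors of sum at most one whose entries are multiples of $1/(2NH)$. Then
$$|V_t|\le\binom{2NH+2N}{2N}\le(e(H+1))^{2N}\le(11L/\varepsilon)^{2N}.$$
If $u=vM_{t,a}\ne0$, round $u/|u|$ down to $v'\in V_t$ and set $C_{t,a}(v,v')=|u|$. All other coefficients are zero. Condition (3) holds, and each step loses at most a fraction $1/H$ of the mass. The initial mass is $2$, so the total loss is at most $\varepsilon$.

Each word $w$ has at most one path of positive weight. It contributes $\min(\mu_1(w)-d_1(w),\,\mu_2(w)-d_2(w))$ to $\omega$, where the losses $d_k(w)$ are nonnegative and sum to at most $\varepsilon$. Hence $\omega\ge1-\mathrm{TV}(\mu_1,\mu_2)-\varepsilon$. ∎

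For binary outputs of length $O(N^2)$ and fixed $\varepsilon<1/3$, the worst-case memory needed to come within $\varepsilon$ of the distance is therefore between $\Omega(N)$ and $O(N\log N)$ bits.

### 5.2 The Trade-off for the Echo Program

**Theorem 12.** *There is a constant $C_0$ such that, for $r=1$ and integers $s$ with $C_0\log L\le s\le n$,*
$$\tfrac1{110}\min\bigl(1,\sqrt{T/s}\bigr)\le\mathrm{cpl}_s(\mu_+,\mu_-)\le\min\bigl(1,6\sqrt{T/s}\bigr).$$
*A single product attains the upper bound.*

*Proof.* The lower bound is in Theorem 7. Running the two programs in sequence gives the upper bound $1$. So let $g=\lfloor s/5\rfloor\ge s/6$, and assume $T\le g$.

Partition $\{1,\dots,n\}$ into groups with sizes in $[g,2g)$. Summarize a block by the group $I$ containing its hidden position and the number $u=\sum_{j\in I}x_jy_j$. There are at most $2n$ summaries. Given its summary, the block is uniform subject to the value of $u$, regardless of $\sigma$.

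Relative to choosing $I$ with probability $|I|/n$ and using uniform bits, a summary has density $1+\sigma u/|I|$. Under that reference law, $u/|I|$ has mean zero and variance at most $1/g$. The calculation of Proposition 6 bounds the distance between the two sequences of summaries by $\sqrt{2T/g}$.

These sequences come from programs of width one. Theorem 11, with $\varepsilon=\sqrt{T/g}$, gives a product of width $L^{O(1)}$ and error at most $(1+\sqrt2)\sqrt{T/g}\le6\sqrt{T/s}$.

Expand each summary into a block by sampling and storing $x_I,y_I$ and drawing the other bits as they are emitted. In the common branch, use the same block on both sides. The resulting width is $2^{4g}L^{O(1)}$, which is at most $2^s$ when $C_0$ is large enough. ∎

## 6. Application: Loop Optimizations

If the rows of $\mathsf{echo}$ were stored in arrays, we could fuse the two inner loops and accumulate $\sum_jx_jy_j$ in a small counter. We now give a variant for which no reordering of the writes helps.

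An *array product* is a finite Markov chain in which each step writes a letter to one unwritten cell of one of two write-only arrays, until both are full. Each configuration determines which cells have been written. The order can be random and can depend on the configuration, so it covers fusion, reversal, interchange and tiling of loops. Coupling proofs are defined as before, with size now the total number of configurations. Different products in a proof may use different orders.

**Theorem 13.** *For every $\varepsilon\in(0,1)$ there are a finite alphabet and $\delta>0$ with the following property. For infinitely many $n$, there are two streaming programs of width $2n$ and length $O(n^2)$ at distance at most $\varepsilon$, such that every proof by array products of size at most $2^{\delta n}$ has bound at least $1-\varepsilon$.*

We first extend Theorem 1 to more than two parts.

**Lemma 14.** *Let a set of uniform bits be perfectly matched, and let $K$ be the product of $1+\mathrm i\tau xy$ over the matched pairs $(x,y)$. Partition the bits so that $\ell$ pairs lie within parts. If $u_j$ is a function of part $j$ and $p=1+\tau^2\le2$, then*
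$$\Bigl|\mathbb E\Bigl[K\prod_ju_j\Bigr]\Bigr|\le(1+\tau^2)^{\ell/2}\prod_j\|u_j\|_p .$$

*Proof.* Absorb the $\ell$ internal factors into the $u_j$. Each has modulus $(1+\tau^2)^{1/2}$. Now take two parts, with functions $u(x,\bar x)$ and $v(y,\bar y)$, where $x,y$ list the bits matched between them. Replace them by one part with function
$$w(\bar x,\bar y)=\mathbb E_{x,y}[u(x,\bar x)v(y,\bar y)K_\tau(x,y)].$$
Theorem 1 gives $|w(\bar x,\bar y)|\le\|u(\cdot,\bar x)\|_p\|v(\cdot,\bar y)\|_p$, and so $\|w\|_p\le\|u\|_p\|v\|_p$. Repeat until one part remains, and use $|\mathbb Ew|\le\|w\|_p$. ∎

*Proof of Theorem 13.* We will choose constants $D$ and $k$, then $\delta$, and take $n$ large. For arbitrarily large $D$, there are infinitely many $D$-regular graphs with second eigenvalue at most $2\sqrt D$ [15]. Take one with $m$ vertices and $n=Dm/2$ edges. By the eigenvalue bound, a vertex set $I$ spans at most
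$$\bigl(|I|/m+2/\sqrt D\bigr)\,D|I|/2\tag{4}$$
edges.

*The programs.* A block has one cell for each vertex, holding $D$ bits, one for each incident edge. Thus each edge $j$ has two bits $x_j,y_j$. The program with sign $\sigma$ emits $T=\lfloor\varepsilon^2n/2\rfloor$ independent blocks of density $\beta_\sigma$, remembering one edge and one bit. Its width is $2n$. By Proposition 6, the two output laws $\mu_\pm$ are at distance at most $\varepsilon$.

*Decomposing a proof.* Take a proof with bound $\eta$ and size at most $S=2^s$, where $s=\lceil\delta n\rceil$. The proof of Lemma 5 applies verbatim, and gives (2).

For a fixed product and side, cut the execution whenever a write brings the number of written cells in its block to a multiple of $\lceil m/k\rceil$. There are at most $kT$ cuts. Condition on the extended configurations at these cuts and at the end. This fixes a partition of the cells into segments with independent contents. Each segment contains at most $2m/k$ cells of each block. By (4), the fraction of edges lying within segments is at most $\gamma=2/k+2/\sqrt D$.

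Let $\mathcal C$ be the set of all the resulting conditional densities of an entire array. Every $\rho_j$ and $\rho'_j$ is a mixture of members of $\mathcal C$, and $|\mathcal C|\le2S(S(S+1))^{kT+1}$. So $\psi=1+\sum_{\varphi\in\mathcal C}\varphi$ satisfies $\ln\mathbb E\psi=O(kTs)$.

*The test.* Set $\tau=\tan(\pi/(2T))\le2/T$, $p=1+\tau^2$ and $\lambda=1-1/p\le\min(\tau^2,1/2)$. Let $K$ be the product in Lemma 14 over all $nT$ edges. Its modulus is the constant $C=(1+\tau^2)^{nT/2}\le e^{8/\varepsilon^2}$. Define
$$\Lambda=\psi^{-\lambda}\operatorname{Im}K,\qquad\zeta=C\sqrt{\lambda\ln\mathbb E\psi}=O_\varepsilon\bigl(\sqrt{k\delta}\bigr).$$

Let $\varphi\in\mathcal C$. The function $\varphi^{1/p}$ is a product over segments of functions of $p$-norm one. So Lemma 14 gives $|\mathbb E_\varphi[\varphi^{-\lambda}K]|=|\mathbb E[\varphi^{1/p}K]|\le C^\gamma$. Moreover,
$$\mathbb E_\varphi\bigl[\varphi^{-\lambda}-\psi^{-\lambda}\bigr]\le\sqrt{\mathbb E_\varphi[\varphi^{-2\lambda}]}\sqrt{\mathbb E_\varphi\bigl[(1-(\varphi/\psi)^\lambda)^2\bigr]}\le\sqrt{\lambda\,\mathbb E_\varphi\ln(\psi/\varphi)}\le\sqrt{\lambda\ln\mathbb E\psi}.$$
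Here we used Cauchy–Schwarz, the inequality $(1-y)^2\le-\ln y$ on $(0,1]$, and Jensen's inequality twice. It follows that $|\mathbb E_\varphi\Lambda|\le C^\gamma+\zeta$.

On the other hand,
$$\mathbb E_{\mu_\sigma}K=(1+\mathrm i\sigma\tau)^T=\mathrm i\sigma(1+\tau^2)^{T/2}.$$
The density of $\mu_\sigma$ has squared $2$-norm $(1+1/n)^T\le e$. So Cauchy–Schwarz similarly gives $\mathbb E_{\mu_\sigma}[1-\psi^{-\lambda}]\le\sqrt{e\lambda\ln\mathbb E\psi}$, and hence $\sigma\,\mathbb E_{\mu_\sigma}\Lambda\ge1-2\zeta$. By (2),
$$\eta\ge(1-2^{-s})\,\frac{1-2\zeta}{C^\gamma+\zeta}.$$
Choosing $D$ and $k$ large, and then $\delta$ small, makes this at least $1-\varepsilon$ for large $n$. ∎

## 7. Application: Program Equivalence

When $\mu_1=\mu_2$, the outputs can be coupled by running one program and copying its output. A ×pRHL product must also reproduce the internal variables of both programs. The relevant question is therefore the width of a tracking product.

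**Theorem 15.**

1. *Two streaming programs of width $N$ with equal output laws have a tracking product with error zero and width at most $5|A|N^24^N$, whatever their length.*
2. *For every $d\ge1$, there are two such programs with $N=4d+4$ and $|A|=L=2d$ for which every tracking product with error zero has width at least $\binom{2d}{d}/(2d+1)$. Their transition probabilities can be doubly exponentially small in $d$.*

*Proof.* (1) Let $Z_t$ be the span of the vectors $(1,1)M_{1,a_1}\cdots M_{t,a_t}$. The cone of nonnegative vectors in $Z_t$ is generated by its nonzero members of minimal support. Up to scaling there is at most one of these for each support, so we can take a generating set $V_t$ of size at most $4^N$. Each $M_{t,a}$ maps one cone into the next, so (3) can be satisfied with equality. Equivalence gives $|v^1|=|v^2|$ for $v\in V_L$. Hence $\omega=1$ in Lemma 10.

(2) Let $A=\{1,\dots,2d\}$, and define $z_a\in(0,1)$ by $z_a/(1-z_a)=16^{2^a}$. Let $X=\{0,1,z_1,\dots,z_{2d}\}$. For $w\in A^{2d}$ and $z\in X$, put
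$$t_z(w)=\frac{\prod_{j=1}^{2d}(z-z_{w_j})}{\prod_{z'\in X\setminus\{z\}}(z-z')}.$$
The numerator has degree $|X|-2$ in $z$, so Lagrange interpolation gives $\sum_zt_z(w)=0$.

The first program chooses a *tag* $z$ and emits $w$ with weight $\max(t_z(w),0)$. The second uses weight $\max(-t_z(w),0)$. Each needs to remember only $z$ and the sign of the partial product. After normalization by their common total weight $\Omega$, they are equivalent streaming programs of width $4d+4$.

Identify a subset of $A$ with its increasing enumeration, and write $\bar v$ for the complement of $v$. For subsets $u,v$ of size $d$, let $P(u)=\prod_{a\in u}z_a$ and $Q(u)=\prod_{a\in u}(1-z_a)$. Then
$$t_1(u\bar v)=Q(u)/Q(v),\qquad t_0(u\bar v)=-P(u)/P(v).$$
Given a tracking product with error zero, define
$$\Gamma(u,v)=\Omega\cdot\Pr[\text{the first output is }u\bar v\text{ and the final tags are }(1,0)].$$
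The two marginals give $\Gamma(u,v)\le\min(Q(u)/Q(v),P(u)/P(v))$. On the word $u\bar u$, only $t_0$ and $t_1$ are nonzero, so $\Gamma(u,u)=1$. Writing $k(u)=\sum_{a\in u}2^a$, we get
$$0\le\Gamma(u,v)\sqrt{\frac{P(v)Q(v)}{P(u)Q(u)}}\le4^{-|k(u)-k(v)|}.$$
The integers $k(u)$ are distinct. So the rescaled matrix has unit diagonal and off-diagonal row sums at most $2/3$. Hence $\Gamma$ has full rank $\binom{2d}d$.

Now cut the product just after its first side emits letter $d$. If its width is $W$, there are at most $(2d+1)W$ possible configurations. The contribution of each to $\Gamma(u,v)$ is a function of $u$ times a function of $v$. The condition on the second tag belongs to the first factor if that side has finished, and to the second factor otherwise. Thus $\operatorname{rank}\Gamma\le(2d+1)W$. ∎

## 8. Related Work

Our starting point is the correspondence between coupling proofs and product programs in [2]. Gregersen et al. [11] relax the order of sampling through presampling tapes. Avanzini et al. [1] obtain completeness for almost surely terminating programs using quantitative assertions, and Sun, Kulicki and Jiang [18] give a relatively complete calculus without a termination assumption. These completeness proofs reason about expectations and do not construct small products, so they are consistent with our results.

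Kumar and Ramesh [14] separate causal coupling from conductance. Griffeath's maximal coupling [12] shows that no such separation holds for unrestricted couplings, and Hayes and Vigoda [13] use a non-causal coupling to sample colorings. Recent preprints [20, 21] prove that computing optimal causal couplings is PSPACE-hard. The first also records a connection between the state carried by a causal coupling and one-way communication complexity. We know of no earlier exponential state lower bound for non-causal couplings or for hybrid arguments built from them.

Crane, Holroyd and Russell [7] construct a Markov coupling of two chains with a common Markov image, and show that none need exist when the image is not Markov. For a finite horizon, Theorem 15 bounds the hidden state needed in the latter case. Its cone argument follows the zig-zag constructions for equivalent weighted automata, in particular that of Sokolova and Woracek [17]. The ghost variable in Lemma 10 is a form of the intertwining construction of Diaconis and Fill [8]. Discretized likelihood ratios are used to approximate total variation distance by Feng, Liu and Liu [9].

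Cutting a computation into a sum of product distributions is standard in communication complexity and underlies Yannakakis's use of nonnegative rank [19]. Göös and Watson [10] and Chattopadhyay, Goodman and Zuckerman [5] prove lower bounds for sampling a prescribed distribution. Here both marginals are easy to sample, and the bound must hold for every good coupling of them. Our block is modeled on the Gap-Hamming problem, whose linear lower bound is due to Chakrabarti and Regev [4]. Their result suggested that small products have little control over the statistic $\sum_jx_jy_j$.

## 9. Conclusion and Future Directions

Treating couplings as programs makes it possible to prove limits on the coupling method even where it is semantically complete. For programs with write-only output, a product may need exponentially more memory than the programs it relates, while a second-moment calculation of polynomial size proves the same bound. Anticipation, asynchrony, reordering and hybrid arguments do not remove this cost.

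Three questions remain open. First, we do not know whether the factor $\log L$ multiplying $N$ in the memory bound of Theorem 11 is necessary. Second, the lower bound in Theorem 15 uses zero error and very small probabilities. It would be interesting to know whether exactly equivalent programs can require exponential memory when constant error is allowed and the output has polynomial length. Third, products that can reread their outputs call for a trade-off between memory and the number of reads.
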